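# On the relaxation time of the natural walk on contingency tables

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A Markov chain used for sampling has to be stopped at some point, and one would like to know how long it really needs to run. A standard example is the natural walk on contingency tables, the $m\times n$ arrays of nonnegative integers with given row sums $r_i$ and column sums $c_j$. Each step adds $\pm\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ to a random $2\times2$ subarray. Put
$$N=(m-1)(n-1),\qquad s_0=\min_{i,j}\min\{r_i/n,\ c_j/m\}.$$
Chung, Graham and Yau [CGY] used heat kernel estimates to bound the spectral gap $\lambda_S$ of the reflecting version of this walk. For $s_0>bN^{3/2}$ their result is
$$\lambda_S>\Big[3200\,e^{1/b}N^2\min\Big\{\sum_i r_i^2,\sum_j c_j^2\Big\}\Big]^{-1}.\tag{1}$$

In this paper we find the true order of the gap when the margins are large. We show that if $s_0$ is at least $N$, and at least an absolute constant, then
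$$\lambda_S\asymp\frac1{mn\,\sigma^2},\tag{2}$$
where $\sigma^2$ is the largest variance of a single entry of a uniform random table. The implied constants are absolute, and the margins may be arbitrarily unbalanced. Thus the threshold $N^{3/2}$ drops to $N$, the bound (1) improves by a factor of order at least $mn$, and there is a matching upper bound. For $n\times n$ tables with all line sums equal to a large $r$, the relaxation time has order $r^2$, where (1) gives $O(n^5r^2)$. In the same range we improve the convergence bound of [CGY], and we evaluate (2) explicitly when the row sums are equal. For $s_0/N\to\infty$ we also find the best constant in a bound by the diameter. We do not determine the gap for small margins.

Other work on this walk includes that of Diaconis and Saloff-Coste in fixed dimension (see [CGY]) and of Hernek [H98] for two rows. A heat-bath variant with a bounded number of rows is treated in [CDGJM], and Fu, Qin and Wang [FQW] recently found the worst-case gap for $0$–$1$ tables. Tables with large margins can also be sampled by rounding points of a polytope [DKM], [M02], and a polynomial-time exact sampler for arbitrary margins is given in [O26]. Our subject is the natural walk itself, and we make no claim to a faster sampler.

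The proof of (2) has three parts. We interpolate functions on tables by box splines built from expanders, which loses no factor depending on the dimension. We show that tables near the boundary cannot slow the walk. Finally, we show that the covariance matrix of every transportation polytope is dominated by a constant times its diagonal. The recently proved Kannan–Lovász–Simonovits conjecture [BKL] then gives (2). The next section collects the definitions and the results we quote.

## 2. Background

Throughout, $m,n\ge2$ and the margins are positive. We write $x\lesssim y$ if $x\le Cy$ for an absolute constant $C$, and $x\asymp y$ if $x\lesssim y\lesssim x$. Note that $mn/4\le N\le mn$.

Let $\mathcal M$ be the affine space of real arrays with the given margins, $\Gamma$ its integer points, and $\mathcal T\subset\Gamma$ the set of tables. Let $W$ be the $N$-dimensional space of arrays with zero line sums. We use the Euclidean norm of $\mathbb R^{mn}$, and scale volume on $W$ and $\mathcal M$ so that $W\cap\mathbb Z^{mn}$ has covolume $1$. The *transportation polytope* $\{y\in\mathcal M:y\ge0\}$ is the convex hull of $\mathcal T$. Its diameter $D$ satisfies
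$$4\sigma^2\le D^2\le2\min\Big\{\sum r_i^2,\sum c_j^2\Big\}.$$

The set $\mathcal K$ of *basic moves* $(e_i-e_{i'})(e_j-e_{j'})^{tr}$, $i<i'$, $j<j'$, has $K=mnN/4$ elements. For $f:\mathcal T\to\mathbb R$ and an integer array $v\in W$, define
$$Q_v(f)=\sum_{T:\ T,\,T+v\in\mathcal T}(f(T+v)-f(T))^2,\qquad Q(f)=\sum_{g\in\mathcal K}Q_g(f).$$

The natural walk proposes one of the $2K$ arrays $T\pm g$ uniformly. In the *holding walk* of Diaconis and Gangolli [DG], a proposal outside $\mathcal T$ is rejected. Its gap is
$$\lambda=\inf_f\frac{Q(f)}{2K\min_a\sum_{T\in\mathcal T}(f(T)-a)^2}.\tag{3}$$
In the *Neumann walk* of [CGY], such a proposal is followed by a step to one of its neighbors in $\mathcal T$, chosen uniformly. Its gap $\lambda_S$ is given by (3) with $f$ defined on $\Gamma$ and with the edges from $\mathcal T$ to $\Gamma\setminus\mathcal T$ included in the numerator. Both walks are symmetric, and the second has the larger Dirichlet form.

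A cell $q=(i,j)$ is changed by exactly $N$ basic moves. Taking $f(T)=T_q$ therefore gives, for all margins,
$$\lambda\le\lambda_S\le\frac{2N}{2K\sigma^2}=\frac4{mn\,\sigma^2}.\tag{4}$$

For a convex body $M$, let $C_P(M)$ be the least constant such that $\operatorname{Var}F\le C_P(M)\,\mathbb E|\nabla F|^2$ for all $F\in H^1(M)$, under the uniform measure. We use the following known facts.

(i) $C_P(M)\le(\operatorname{diam}M)^2/\pi^2$ [PW].

(ii) $C_P(M)\lesssim\|\operatorname{Cov}(M)\|_{op}$. This is [BKL, Theorem 1.1], which builds on a criterion of Song and Zhang; see also [BK]. The earlier bound of [K23] has an extra logarithm of the dimension, and using it instead would cost a factor $\ln(mn)$ in Theorem 1.

(iii) If $f\in L^2(M)$ has mean zero, the equation $-\operatorname{div}\nabla h=f$ has a solution $h\in H^2(M)$ with zero normal derivative, and $\mathbb E\|\operatorname{Hess}h\|_{HS}^2\le\mathbb Ef^2$ [G85, Chapter 3].

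(iv) On a smooth bounded convex domain, the Neumann heat semigroup satisfies $(H_tF(x))^2\le H_t(F^2)(y)\,e^{|x-y|^2/(2t)}$ [W97].

(v) Independent real variables with log-concave densities, conditioned on their sum, increase stochastically with that sum [E65]. Hence two such conditional laws can be coupled so that all coordinates are ordered.

(vi) For $0<\delta\le1/2$ there is an integer $k=k(\delta)$ such that, for every $m\ge2$, some graph $G_m$ on $m$ vertices, with $E_m\ge1$ edges and degrees at most $k$, satisfies
$$\sum_{i\sim i'}(x_i-x_{i'})^2\ge(1-\delta)\frac{2E_m}{m-1}|x|^2\qquad\text{whenever }\sum x_i=0.$$
The sum is over edges. For large $m$, take a random regular graph of large fixed even degree [F08]. For the remaining $m$, take the complete graph.

(vii) A density $p$ on $\mathbb R$ with variance $v$ has $\sup p\ge(12v)^{-1/2}$. If $p$ is log-concave, its hazard rate $p(t)/\int_t^\infty p$ is nondecreasing. A nonnegative log-concave variable $Z$ with positive mean has $\mathbb EZ^2\le2(\mathbb EZ)^2$ and $\mathbb P(Z\le\epsilon\,\mathbb EZ)\lesssim\epsilon$.

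Finally, the *half-width* of a symmetric log-concave density $G$ is $\omega=\sup\{u:G(u)\ge G(0)/2\}$. We have $G(0)\le1/\omega$, and $G(u)\le G(0)2^{-|u|/\omega}$ for $|u|>\omega$. Hence
$$\int u^2G(u)\,du\lesssim\omega^2.\tag{5}$$

## 3. The basic set-up

Our lower bound for $\lambda$ is obtained as follows:

(a) Extend $f$ from $\mathcal T$ to a function $F$ on a slightly smaller polytope $M$.

(b) Bound $C_P(M)$ by the largest variance of a coordinate.

(c) Control $f$ on the tables near the boundary, which $F$ does not fully see.

Here we carry out (a). Fix $\delta$, let $\ell=k(\delta)^2$, and assume $s_0\ge8\ell$. Set
$$M=\{y\in\mathcal M:y_q\ge\ell\text{ for all }q\},\qquad\mathcal T^\circ=\{T\in\mathcal T:T_q\ge2\ell\text{ for all }q\}.$$
Then $M$ is a translate of the transportation polytope with margins $r_i-n\ell$ and $c_j-m\ell$, and $\operatorname{diam}M\le D$.

**Claim 1.** There is a probability density $B$ on $W$, supported in $[-\ell,\ell]^{mn}$, with $\sum_{T\in\mathcal T}B(y-T)=1$ almost everywhere on $M$, such that for every $f$ the function $F(y)=\sum_{T\in\mathcal T}f(T)B(y-T)$ lies in $H^1(M)$ and
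$$\int_M|\nabla F|^2\le\frac{Q(f)}{(1-\delta)^2mn},\tag{6}$$
$$\sum_{\mathcal T^\circ}f^2\le\int_MF^2+8\ell^2Q(f).\tag{7}$$

**Proof.** Let $A\subset\mathcal K$ consist of the moves whose rows form an edge of $G_m$ and whose columns form an edge of $G_n$. Each cell is changed by at most $\ell$ of them. The form $\sum_{a\in A}\langle a,\theta\rangle^2$ is the tensor product of the two Laplacian forms, so (vi) gives
$$\sum_{a\in A}\langle a,\theta\rangle^2\ge(1-\delta)^2\frac{4|A|}{N}|\theta|^2,\qquad\theta\in W.\tag{8}$$
In particular $A$ spans $W$.

Let $B^A$ be the density of $\sum_{a\in A}(U_a+U_a')a$, where the coefficients $U_a,U'_a$ are independent and uniform on $[-\frac12,\frac12]$. This is a box spline (see [BHR]), supported in $[-\ell,\ell]^{mn}$. Let $B^A_a$ be the density obtained by omitting $U'_a$. Both random sums are uniform modulo the lattice, since each contains an independent summand uniform on a lattice parallelepiped. So the lattice translates of either density add up to $1$. Moreover,
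$$\partial_aB^A(y)=B^A_a(y+a/2)-B^A_a(y-a/2).$$

Define $F^A$ using $B^A$. If $y\in M$, $T\in\Gamma$ and $y-T-a/2$ is in the support of $B^A_a$, then both $y-T$ and $y-T-a$ lie in $[-\ell,\ell]^{mn}$. Thus $T$ and $T+a$ are tables, and on $M$ we have
$$\partial_aF^A(y)=\sum_{T:\ T,\,T+a\in\mathcal T}(f(T+a)-f(T))\,B^A_a(y-T-a/2).$$
Jensen's inequality gives $\int_M(\partial_aF^A)^2\le Q_a(f)$. By (8),
$$\int_M|\nabla F^A|^2\le\frac{N}{4(1-\delta)^2}\cdot\frac1{|A|}\sum_{a\in A}Q_a(f).$$
Now let $B$ be the average of $B^A$ over all relabelings of the rows and columns. A random relabeling sends each move to a uniform element of $\mathcal K$, up to sign. So (6) follows from convexity and $N/(4K)=1/(mn)$.

For (7), put $p(v)=\int B(y)B(y-v)\,dy$. This is a probability distribution on the integer arrays of $W\cap[-2\ell,2\ell]^{mn}$, invariant under relabeling. For $T\in\mathcal T^\circ$ the function $B(\cdot-T)$ is supported in $M$. Therefore
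$$\begin{aligned}\sum_{\mathcal T^\circ}f^2&\le\int_M\sum_TB(y-T)f(T)^2\,dy\\
&=\int_MF^2+\frac12\int_M\sum_{T,T'}B(y-T)B(y-T')(f(T)-f(T'))^2\,dy\\
&\le\int_MF^2+\frac12\sum_vp(v)Q_v(f).\end{aligned}$$

The positive and negative parts $v^+,v^-$ of such a $v$ are tables with equal margins and total at most $J=\ell mn$. Represent each by a bijection between row tokens and column tokens. A transposition changes the table by a basic move or not at all. So we can pass from $v^-$ to $v^+$ through nonnegative arrays by at most $J$ moves $\pm g_h$.

Adding $T-v^-\ge0$ gives a path in $\mathcal T$ from $T$ to $T+v$. Hence $Q_v(f)\le J\sum_hQ_{g_h}(f)$. Averaging over relabelings gives
$$\sum_vp(v)Q_v(f)\le J^2Q(f)/K\le16\ell^2Q(f),$$
which proves (7). ∎

## 4. Transportation polytopes

For step (b) we need to know that the entries of a random point of a transportation polytope cannot have large collective fluctuations. We use the fact that each entry of the gradient of a Neumann solution vanishes on the corresponding facet. Arguments of this type were used by Klartag [K09] and by Kolesnikov and Milman [KM]. We apply the idea on sections in which only two columns vary.

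**Claim 2.** Let $a_1,\dots,a_m>0$ and $0<s\le\frac12\sum a_i$. Let $x$ be uniform on
$$\Omega=\Big\{x:0\le x_i\le a_i,\ \sum x_i=s\Big\},$$
and put $v_i=\operatorname{Var}x_i$. Suppose that $V_1,\dots,V_m\in H^1(\Omega)$ have sum zero, and that $V_i$ has zero trace on $\{x_i=0\}$ whenever this face is a facet. Then
$$\sum_i\frac{(\mathbb EV_i)^2}{v_i}\lesssim\sum_i\mathbb E|\nabla V_i|^2.$$

**Proof.** Assume $a_1$ is the largest $a_i$. Let $p_i$ be the density of $x_i$, and call $i$ *good* if $p_i(0+)\ge\frac12\sup p_i$. We first show that
$$(\mathbb EV_i)^2\le96\,v_i\,\mathbb E|\nabla V_i|^2\qquad\text{for good }i.\tag{9}$$

For good $i$ the face $\{x_i=0\}$ is a facet. Let $V$ be smooth on the closed set $\Omega$, and put $\phi(t)=\mathbb E[V\mid x_i=t]$. By (v), the conditional laws at $t<t'$ can be coupled so that all the other coordinates decrease. Their total decrease is $t'-t$, so the coupled points are within distance $\sqrt2(t'-t)$. Hence $\phi$ is Lipschitz and $|\phi'(t)|\le\sqrt2\,\mathbb E[\,|\nabla V|\mid x_i=t]$ almost everywhere.

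By (vii), $\mathbb P(x_i>t)\le p_i(t)/p_i(0+)$ and $1/p_i(0+)\le2\sqrt{12v_i}$. Therefore
$$|\mathbb EV-\phi(0)|\le\int\mathbb P(x_i>t)\,|\phi'(t)|\,dt\le\sqrt{96v_i}\ \mathbb E|\nabla V|.$$
Here $\phi(0)$ is the mean of $V$ on the facet. The inequality extends to $H^1(\Omega)$ by density and continuity of the trace, and this gives (9).

Next we show that every $i\ge2$ is good. Let $G_i$ be the density of a sum of independent variables uniform on $[-a_h/2,a_h/2]$, $h\ne i$. On $[0,a_i]$, the density $p_i(t)$ is proportional to $G_i(t-t_i)$, where
$$t_i=s-\tfrac12\sum_{h\ne i}a_h\le a_i/2.$$
If $t_i\le0$, then $p_i$ is nonincreasing and $i$ is good. For $i\ge2$, let $Z$ be the part of the sum with $h\ne1,i$. For $0\le u<a_1/2$, the symmetry of $Z$ gives
$$G_i(u)=\frac{\mathbb P(|Z-u|\le a_1/2)}{a_1}\ge\frac{\mathbb P(0\le Z\le a_1/2)}{a_1}\ge\frac{G_i(0)}2.$$
Since $t_i\le a_1/2$, the index $i$ is good.

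It remains to treat $i=1$ when it is not good. Then the half-width $\omega$ of $G_1$ satisfies $\omega\le t_1\le a_1/2$. So $p_1\ge\frac12\sup p_1$ on $(t_1-\omega,t_1+\omega)\subset[0,a_1]$. It follows that $\sup p_1\le1/\omega$ and $v_1\ge\omega^2/12$. By (5),
$$\sum_{i\ge2}v_i\le\frac14\sum_{i\ge2}a_i^2\lesssim\omega^2\lesssim v_1.$$
As $V_1=-\sum_{i\ge2}V_i$, the Cauchy–Schwarz inequality gives
$$(\mathbb EV_1)^2\lesssim v_1\sum_{i\ge2}(\mathbb EV_i)^2/v_i,$$
and (9) completes the proof. ∎

**Claim 3.** Let $Y$ be uniform on a transportation polytope with arbitrary positive margins. Then for every array $\theta$,
$$\operatorname{Var}\langle\theta,Y\rangle\lesssim\sum_q\theta_q^2\operatorname{Var}Y_q.$$

**Proof.** Let $f=\langle\theta,Y-\mathbb EY\rangle$, take $h$ from (iii), and put $w=\nabla h$. This is a $W$-valued function, so its line sums vanish. The normal to a facet $\{Y_q=0\}$ is the projection of the coordinate vector $e_q$ on $W$. Hence $w_q$ has zero trace on that facet. Integration by parts and (iii) give
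$$\mathbb Ew_q=\operatorname{Cov}(f,Y_q),\qquad\sum_q\mathbb E|\nabla w_q|^2=\mathbb E\|\operatorname{Hess}h\|_{HS}^2\le\mathbb Ef^2.\tag{10}$$

Number the lines so that the first row and the first column have the largest sums. Fix $j\ne1$, and let $\mathcal F$ be generated by the columns other than $1$ and $j$. Given $\mathcal F$, column $j$ is uniform on a set $\Omega$ as in Claim 2, with $a_i=Y_{i1}+Y_{ij}$ and $s=c_j$.

On almost every such section the functions $V_i=w_{ij}$ satisfy the hypotheses of Claim 2. To see this, approximate $w_{ij}$ in $H^1$ by smooth functions, and apply Fubini's theorem in the polytope and on the facet. Parametrizing the section by column $j$ changes lengths by a factor $\sqrt2$. Thus
$$\sum_i\frac{\mathbb E[w_{ij}\mid\mathcal F]^2}{\operatorname{Var}(Y_{ij}\mid\mathcal F)}\lesssim\sum_i\mathbb E\big[|\nabla w_{ij}|^2\mid\mathcal F\big].$$
Take expectations, and use the Cauchy–Schwarz inequality together with $\mathbb E\operatorname{Var}(Y_{ij}\mid\mathcal F)\le\operatorname{Var}Y_{ij}$. We obtain
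$$\sum_i\frac{(\mathbb Ew_{ij})^2}{\operatorname{Var}Y_{ij}}\lesssim\sum_i\mathbb E|\nabla w_{ij}|^2.$$

The same argument applies to each row other than the first. Only the cell $(1,1)$ is left, and there $\operatorname{Cov}(f,Y_{11})^2\le\mathbb Ef^2\operatorname{Var}Y_{11}$. Summing and using (10), we get
$$\sum_q\operatorname{Cov}(f,Y_q)^2/\operatorname{Var}Y_q\lesssim\mathbb Ef^2.$$
Since $\mathbb Ef^2=\sum_q\theta_q\operatorname{Cov}(f,Y_q)$, one more application of the Cauchy–Schwarz inequality proves the claim. ∎

Let $\sigma_M^2$ be the largest variance of a coordinate of a uniform point of $M$. Claim 3 and (ii) give
$$C_P(M)\lesssim\sigma_M^2.\tag{11}$$

## 5. Contingency tables

We now turn to step (c). For a cell $q=(i,j)$ define
$$s_q=\min\{r_i/n,\ c_j/m\},\qquad\eta=\sum_q\frac1{s_q}\le\frac{mn}{s_0}.$$
Let $Q^q(f)$ be the sum of $Q_g(f)$ over the moves $g$ that change $q$. Then $\sum_qQ^q=4Q$.

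**Claim 4.** Let $q=(i,j)$, and let $t,L$ be integers with $0\le t\le\frac12\min(r_i,c_j)$ and $1\le L\le s_q/4$. Then
$$\sum_{T_q=t}f(T)^2\le\frac{32}L\sum_{T_q>t}f(T)^2+2L\,Q^q(f).$$

**Proof.** Given $T$ with $T_q=t$, choose $i'\ne i$ and $j'\ne j$ with probability $p_T(i',j')$ proportional to $(T_{ij'}-L)_+(T_{i'j}-L)_+$. The sum of these weights is at least
$$(r_i-t-nL)(c_j-t-mL)\ge r_ic_j/16.$$
Let $g=e_{ij}+e_{i'j'}-e_{ij'}-e_{i'j}$. Then $T+hg\in\mathcal T$ for $0\le h\le L$, and
$$f(T)^2\le\frac2L\sum_{h=1}^Lf(T+hg)^2+2L\sum_{h=1}^L\big(f(T+hg)-f(T+(h-1)g)\big)^2.$$
Average over $(i',j')$ and sum over $T$.

An edge in the last sum determines $g$, $h$ and $T$. So these terms contribute at most $2LQ^q(f)$.

A table $T'$ can occur as $T+hg$ only with $h=T'_q-t$, and then $(i',j')$ determines $T$. Since $h\le L$,
$$p_T(i',j')\le\frac{16\,T'_{ij'}T'_{i'j}}{r_ic_j}.$$
These bounds add up to at most $16$ over $(i',j')$, which gives the coefficient $32/L$. ∎

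Take $f=1$ and $L=\lfloor s_q/4\rfloor$. For a uniform table and $s_q\ge4$, we get
$$\mathbb P(T_q=t)\le256/s_q\qquad\text{for }t\le\tfrac12\min(r_i,c_j).\tag{12}$$

**Claim 5.** If $s_0\ge4000$, then $\sigma\gtrsim mn/\eta$.

**Proof.** Call the cell $(i,j)$ *large* in $T$ if $T_{ij}>\frac12\min(r_i,c_j)$. Viewed as edges between rows and columns, the large cells form a forest. Indeed, the smallest entry on a cycle is at most half of both its line sums. Hence at least $N\ge mn/4$ cells are not large.

By Chebyshev's inequality and (12), the cell $q$ fails to be large with probability at most $\frac19+256(6\sigma+1)/s_q$. Summing over $q$ gives
$$\tfrac5{36}mn\le256(6\sigma+1)\eta.$$
Since $mn/\eta\ge s_0\ge4000$, the claim follows. ∎

**Claim 6.** Suppose $s_0\ge8\ell$. Let $L\ge1$ be an integer, and put $\kappa=\exp\big(64\ell(16\eta+mn/L)\big)$. Then
$$\sum_{\mathcal T}f^2\le\kappa\Big(\int_MF^2+24\ell^2L\,Q(f)\Big).\tag{13}$$

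**Proof.** Let $L_q=\min\{\lfloor s_q/8\rfloor,L\}$, so that $1/L_q\le16/s_q+1/L$. For an integer array $Z$ with entries in $[0,2\ell]$, the set $\{T\in\mathcal T:T\ge Z\}$ is a translate of a set of tables with smaller margins. For those margins, $s_q$ is replaced by a number at least $s_q-2\ell\ge s_q/2$. Claim 4 with $t=0$ therefore gives
$$\sum_{T\ge Z}f^2\le\Big(1+\frac{32}{L_q}\Big)\sum_{T\ge Z+e_q}f^2+2L\,Q^q(f).$$
Start from $Z=0$ and apply this $2\ell$ times at each cell. The product of the factors is at most $\kappa$, so
$$\sum_{\mathcal T}f^2\le\kappa\Big(\sum_{\mathcal T^\circ}f^2+16\ell L\,Q(f)\Big).$$
Now use (7). ∎

We record three consequences. Taking $f=1$ gives $|\mathcal T|\le\kappa\operatorname{vol}M$. Next, if $\mu_q$ is the mean of $T_q$, then
$$\int_M(y_q-\mu_q)^2dy=\sum_{T\in\mathcal T}\int_MB(y-T)(y_q-\mu_q)^2dy\le2|\mathcal T|(\sigma^2+\ell^2),$$
and hence
$$\sigma_M^2\le2\kappa(\sigma^2+\ell^2).\tag{14}$$
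Finally, subtract a constant from $f$ so that $F$ has mean zero on $M$. Then (3), (6) and (13) give
$$\frac1\lambda\le\frac{N\kappa}2\Big(\frac{C_P(M)}{(1-\delta)^2}+24\ell^2Lmn\Big).\tag{15}$$

We can now prove the main result.

**Theorem 1.** *There are absolute constants $C_0,C$ such that, for all $m,n\ge2$ and all margins with $s_0\ge C_0$,*
$$\frac{e^{-C\eta}}{C\,mn\,\sigma^2}\le\lambda\le\lambda_S\le\frac4{mn\,\sigma^2}.$$
*In particular, both gaps have order $1/(mn\sigma^2)$ if also $\eta\le4$, which holds whenever $s_0\ge N$.*

**Proof.** Take $\delta=1/2$, so that $\ell$ is an absolute constant. Take $C_0=\max\{8\ell,4000\}$ and $L=mn$, so that $\kappa\lesssim e^{1024\ell\eta}$. By (11) and (15),
$$1/\lambda\lesssim\kappa\,mn\big(\sigma_M^2+(mn)^2\big).\tag{16}$$
Claim 5 gives $\sigma\gtrsim1$ and $mn\lesssim\eta\sigma$. So (14) gives $\sigma_M^2\lesssim\kappa\sigma^2$, and
$$1/\lambda\lesssim\kappa(\kappa+\eta^2)\,mn\,\sigma^2.$$
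This is the lower bound. The other two inequalities are (4). ∎

Under the hypothesis $s_0>bN^{3/2}$ of (1) we have $\eta<4/(b\sqrt N)$. The exponent $1/b$ in (1) is thus replaced by $O(1/(b\sqrt N))$.

We next bound the rate of convergence. Let $P$ be either walk, made lazy by holding with probability $1/2$. Its relative pointwise distance from uniform is
$$\Delta(t)=\max_{T,T'}\big|\,|\mathcal T|P^t(T,T')-1\big|.$$
Let $\Lambda(v)$ be the infimum of the ratio of the Dirichlet form of $P$ to the variance, over nonconstant $f\ge0$ supported on at most $v|\mathcal T|$ tables. For lazy chains, Goel, Montenegro and Tetali [GMT] proved that $\Delta(t)\le\epsilon$ once
$$t\ge C\Big(1+\int_{4/|\mathcal T|}^{4/\epsilon}\frac{dv}{v\Lambda(v)}\Big),\tag{17}$$
where $C$ is absolute.

**Theorem 2.** *Suppose $s_0\ge C_0$, $\eta\le4$ and $0<\epsilon<1/2$. For either lazy walk, $\Delta(t)\le\epsilon$ provided*
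$$t\ge C\,mn\Big(\sigma D+\sigma^2\ln\frac1\epsilon+(mn)^3\ln D\Big),$$
*where $C$ is absolute. If also $s_0\ge N^{3/2}$, the last term can be omitted.*

**Proof.** Consider a smooth convex domain of diameter at most $D$, with its uniform probability measure. Integrating (iv) in $y$ and using duality gives $\|H_tF\|_2^2\le e^{D^2/(2t)}\|F\|_1^2$.

For $x\ge0$ and $\tau>0$ we have $1\le\tau x+e^{2t/\tau}e^{-2tx}$. The spectral theorem, with $t=D\sqrt\tau/2$, now yields
$$\|F\|_2^2\le\tau\|\nabla F\|_2^2+e^{2D/\sqrt\tau}\|F\|_1^2.\tag{18}$$
Exhausting $M$ by smooth convex domains shows that (18) holds on $M$.

Keep $\delta=1/2$ and $L=mn$, so that $\kappa\lesssim1$. Suppose $f$ is supported on at most $e^{-u}|\mathcal T|$ tables. Then
$$\Big(\int_M|F|\Big)^2\le\Big(\sum|f|\Big)^2\le e^{-u}\kappa\operatorname{vol}M\sum f^2.$$
Combine (6), (13) and (18), with $\tau=16D^2/u^2$. This gives
$$\sum f^2\le\kappa\Big(\frac{64D^2}{u^2mn}+24\ell^2mn\Big)Q(f)+\kappa^2e^{-u/2}\sum f^2.$$
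Hence, for $u$ above an absolute constant $u_0$,
$$1/\Lambda(e^{-u})\lesssim mn\big(D^2/u^2+(mn)^2\big).$$

For every $u$, Theorem 1 gives $1/\Lambda(e^{-u})\lesssim mn\sigma^2$. In (17), use this second bound for $u\le u_0+D/\sigma$ and the first for larger $u$. Since $\sigma\le D$ and $|\mathcal T|\le(D+1)^N$, the stated bound follows.

Now suppose $s_0\ge N^{3/2}$. Claim 5 gives $\sigma\gtrsim N^{3/2}$. The margins $r_i-ns_0$ and $c_j-ms_0$ are nonnegative, so the polytope contains a point with all entries at least $s_0$. To this point we can add $\pm s_0$ times a sum of $\lfloor m/2\rfloor\lfloor n/2\rfloor$ disjoint basic moves. Thus $D\ge2s_0\sqrt N\ge2N^2$, and
$$(mn)^3\ln D\lesssim\sigma D^{3/4}\ln D\lesssim\sigma D.\qquad∎$$

## 6. Tables with equal row sums

When the row sums are equal, the relaxation time can be read directly from the column sums.

**Theorem 3.** *Suppose $r_1=\dots=r_m$, $c_1\ge\dots\ge c_n$, $s_0\ge C_0$ and $\eta\le4$. Then*
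$$\frac1\lambda\asymp\frac1{\lambda_S}\asymp\frac nm\min\Big\{c_1^2,\ \sum_{j\ge2}c_j^2\Big\}.$$

**Proof.** Keep $\delta=1/2$ and $L=mn$. Let $Y$ be a uniform point of $M$ with $\ell$ subtracted from every entry. Its rows are exchangeable and its column sums are fixed. Therefore
$$\operatorname{Var}Y_{1j}=\frac{m-1}{2m}\,\mathbb E(Y_{1j}-Y_{2j})^2.$$

Condition on rows $3,\dots,m$, and put $a_j=Y_{1j}+Y_{2j}$. The vector $u_j=(Y_{1j}-Y_{2j})/2$ is uniform on $\{|u_j|\le a_j/2,\ \sum u_j=0\}$. So the density of $u_j$ is proportional to the restriction to $[-a_j/2,a_j/2]$ of a symmetric log-concave density $G$ with variance $\frac1{12}\sum_{h\ne j}a_h^2$.

The conditional variance of $u_j$ is at most $a_j^2/4$ and at most the variance of $G$. If $\omega$ is the half-width of $G$, the density of $u_j$ is at most $1/\min(\omega,a_j/2)$. By (vii) and (5),
$$\operatorname{Var}Y_{1j}\asymp\mathbb E\min\Big\{a_j^2,\sum_{h\ne j}a_h^2\Big\}.$$

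Each $a_h$ is nonnegative and log-concave, with mean of order $c_h/m$. Thus $\mathbb Ea_h^2\lesssim c_h^2/m^2$. Also, for a small absolute $\gamma>0$, each event $a_h<\gamma c_h/m$ has probability at most $1/8$. By Markov's inequality, with probability at least $3/4$ the indices $h\neq j$ for which it occurs carry at most half of $\sum_{h\ne j}c_h^2$. With probability at least $5/8$, this holds together with $a_j\ge\gamma c_j/m$. Hence
$$\operatorname{Var}Y_{1j}\asymp m^{-2}\min\Big\{c_j^2,\sum_{h\ne j}c_h^2\Big\}.$$
The right side is largest for $j=1$, and that value is the order of $\sigma_M^2$.

Finally, $4\ge\eta\ge(n-1)m^2/c_2$, so $\sigma_M\gtrsim c_2/m\gtrsim mn$. Now (16) gives $1/\lambda\lesssim mn\sigma_M^2$. In the other direction, (4) and (14) give $1/\lambda_S\gtrsim mn\sigma^2\gtrsim mn\sigma_M^2$. ∎

As an example, take $n\times n$ tables with all line sums equal to $r\ge\max\{n^3,C_0n\}$. Both walks have relaxation time of order $r^2$, and so $\sigma\asymp r/n$ by Theorem 1. If also $r\ge n^4$, Theorem 2 shows that $O(n^{3/2}r^2)$ steps give $\Delta(t)\le1/4$. The corresponding bound in [CGY] is $O(n^7r^2\ln r)$.

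## Appendix

Here we determine the best constant in a bound by the diameter. The argument uses neither (ii) nor Section 4.

**Theorem 4.** *For every $\epsilon>0$ there is $\eta_0>0$, independent of $m$ and $n$, such that $\eta\le\eta_0$ implies*
$$\lambda_S\ge\lambda\ge(1-\epsilon)\frac{2\pi^2}{ND^2}.$$
*Conversely, for all $m,n\ge2$ and $\epsilon>0$ there are margins with $\eta$ arbitrarily small and $\lambda_S\le(1+\epsilon)\,2\pi^2/(ND^2)$.*

Thus, as $\eta\to0$, the factor $3200e^{1/b}N^2$ in (1) can be replaced by $(1+o(1))N/\pi^2$.

**Proof.** Choose $\delta$ small in terms of $\epsilon$; this fixes $\ell$. Since $s_0\ge1/\eta$, Claims 5 and 6 apply when $\eta$ is small. Take $L=\lceil mn/\eta\rceil$. Then $\kappa\le e^{1088\ell\eta}$, and Claim 5 gives
$$Lmn\le2\eta(mn/\eta)^2\lesssim\eta D^2.$$
By (i) and (15),
$$\frac1\lambda\le\frac{ND^2}2\,e^{1088\ell\eta}\Big(\frac1{(1-\delta)^2\pi^2}+C\ell^2\eta\Big).$$
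This proves the first assertion.

For the converse, start with $r_i=nb$ and $c_j=mb$ for a large integer $b$, and add $R$ to each of $r_1,r_2,c_1,c_2$. Then $\eta\le mn/b$. Let $R\to\infty$ with $m,n,b$ fixed. The entries outside the upper left $2\times2$ corner remain bounded, so $D=2R+O(1)$.

Let $g_0$ be the basic move in that corner, and put $x(T)=\langle g_0,T\rangle/2$. Given the entries outside the corner, $x$ is uniform on an arithmetic progression with difference $2$ and endpoints $\pm R+O(1)$. Hence $f=\sin(\pi x/(2R))$ has variance $\frac12+o(1)$ on $\mathcal T$. Since $\sum_{g\in\mathcal K}\langle g,g_0/2\rangle^2=mn$, we have
$$Q(f)\le\big(\tfrac12+o(1)\big)\,mn\Big(\frac\pi{2R}\Big)^2|\mathcal T|.$$

An edge leaving $\mathcal T$ starts at a table with a zero entry. By (12) there are at most $256\eta|\mathcal T|$ such tables. Each contributes at most $2mn(\pi/(2R))^2$ to the numerator for $\lambda_S$. Therefore
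$$\lambda_S\le\big(1+1024\eta+o(1)\big)\frac{2\pi^2}{ND^2}.$$
Taking first $b$ and then $R$ large completes the proof. ∎
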